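\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\grad}{\mathop{\rm grad}}
\newcommand{\Hess}{\mathop{\rm Hess}}

\begin{document}

\title{Deriving the Pfaffian equation of the Bingham distribution by expanding a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the Pfaffian equation of \citet{SeiKume} for the normalising constant of the Bingham distribution. The proof rotates one linear form, expands its square and compares one Taylor coefficient. It needs no integral transform, no integration by parts and no derivative in the variable of integration. It covers every dimension and all multiplicities of the parameter.
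\end{abstract}

\section{Introduction}

Fix an integer $p\geq 2$ and write $dx$ for the surface measure on the unit sphere $S^{p-1}\subset\mathbb{R}^p$. In its principal axes, the distribution of \citet{Bingham} with parameter $\theta\in\mathbb{R}^p$ has density $e^{Q(x)}/C(\theta)$, where
\[
 Q(x)=\sum_{k=1}^p\theta_kx_k^2,
 \qquad
 C(\theta)=\int e^{Q(x)}\,dx .
\]
Integrals with respect to $dx$ are over $S^{p-1}$ throughout, and $\partial_i$ stands for $\partial/\partial\theta_i$.

The main theorem of \citet{SeiKume} expresses all second derivatives of $C$ through the first ones. It has a generic form and a form for parameters with multiplicities (their Theorems 1 and 3). Its core is the Euler--Poisson--Darboux equation
\begin{align}
 \partial_iC-\partial_jC=2(\theta_i-\theta_j)\,\partial_i\partial_jC,
 \qquad i\neq j.
 \label{eq:EPD}
\end{align}
They obtain it from a contour integral for $C$, as do \citet{WZZ}. The simplest earlier derivation that we know of comes from the theory of liquid crystals, where \citet{Ball} applies the divergence theorem with a well chosen test function.

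Here we read \eqref{eq:EPD} off the observation that $ax_i+tx_j$ is a rotated copy of $\sqrt{a^2+t^2}\,x_i$. The equations are not new, and neither is the use of rotation invariance, which goes back in this setting at least to \citet{hgd}. The contribution is the proof of Lemma~\ref{lemma:PDE}, which we have not found in the literature.

Section 2 recalls the role of the Pfaffian equation and its earlier derivations; nothing in it is used in the proofs. Section 3 proves the generic and degenerate cases, and recovers the result on the order of the parameters during likelihood maximisation. Section 4 compares the new argument with the old ones.

\section{Review of the Pfaffian equation and its derivations}

A \emph{Pfaffian equation} for a vector-valued function $G(\theta)$ is a system $\partial_iG=P_i(\theta)G$ whose matrices $P_i$ have rational entries. Along a path that avoids the poles, it becomes a linear ordinary differential equation. The holonomic gradient method \citep{hgd} integrates this equation numerically from a point where $G$ is known. For the Bingham distribution, $G$ is the gradient of $C$.

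\begin{example}
For $p=2$ we have $C=2\pi e^{m}I_0(z)$, where $m=(\theta_1+\theta_2)/2$, $z=(\theta_1-\theta_2)/2$ and $I_0$ is the modified Bessel function. Since $\partial_1-\partial_2=\partial_z$ and $4\partial_1\partial_2=\partial_m^2-\partial_z^2$, equation \eqref{eq:EPD} is Bessel's equation $I_0'=z(I_0-I_0'')$.
\qed
\end{example}

\subsection{Contour integrals}

Following \citet{KumeWood}, Sei and Kume write $C$ as a constant multiple of
\[
 \int e^{z}\prod_{k=1}^p(z-\theta_k)^{-1/2}\,dz
\]
along a vertical line, then differentiate and take partial fractions. The representation rests on Fourier inversion and analytic continuation, and it is not absolutely convergent for $p=2$. \citet[Proposition B.1]{WZZ} argue in the same way after bending the line into a Hankel contour.

\subsection{Larger families of integrals}

Equation \eqref{eq:EPD} can be extracted from more general results. By differentiating the action of the orthogonal group, \citet{hgd} find operators that annihilate the Fisher--Bingham integral. For $\int e^{Q(x)+y^{\top}x}dx$ these include
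\[
 2(\theta_i-\theta_j)\partial_{y_i}\partial_{y_j}+y_i\partial_{y_j}-y_j\partial_{y_i}
\]
\citep[Theorem 3]{Koyama}. Applying $\partial_{y_i}\partial_{y_j}$ and putting $y=0$ gives \eqref{eq:EPD}. The equation is also a case of the Euler--Poisson system for Dirichlet averages \citep[Chapter 5]{Carlson}, because $(x_1^2,\ldots,x_p^2)$ has a Dirichlet law when $x$ is uniform. Finally, it follows from the formula of \citet{LewisSendov} for the Hessian of a function of eigenvalues, applied to $A\mapsto\int e^{x^{\top}Ax}dx$.

\subsection{Integration by parts}

\citet[Lemma 3.1 and proof of Theorem 3.3]{Ball} uses the divergence theorem on the unit ball to show that
\[
 \int\left(x_i\frac{\partial u}{\partial x_j}-x_j\frac{\partial u}{\partial x_i}\right)dx=0
\]
for smooth $u$, and then chooses $u$ proportional to $x_ix_je^{Q}$. The outcome is \eqref{eq:EPD}, written in terms of moments. He works with $p=3$ and does not consider the Pfaffian equation, but the calculation is valid for every $p$.

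\section{Pfaffian equation for the Bingham distribution}

The integrand defining $C$ is smooth and the sphere is compact. Hence $C$ is smooth on $\mathbb{R}^p$, with
\begin{align}
 \partial_iC=\int x_i^2e^{Q}\,dx,
 \qquad
 \partial_i\partial_jC=\int x_i^2x_j^2e^{Q}\,dx.
 \label{eq:moments}
\end{align}
Summing the first formula over $i$ and using $\sum_ix_i^2=1$, we get
\begin{align}
 \sum_{i=1}^p\partial_iC=C.
 \label{eq:trace}
\end{align}

\subsection{Generic case}

We begin with the key identity. Let $e_i$ be the $i$-th coordinate vector.

\begin{lemma}\label{lemma:PDE}
Equation \eqref{eq:EPD} holds at every $\theta\in\mathbb{R}^p$.
\end{lemma}

\begin{proof}
Exchanging $i$ and $j$ if necessary, write $\theta_i-\theta_j=a^2$ with $a$ real. Then $Q=R+a^2x_i^2$, where $R$ gives $x_i^2$ and $x_j^2$ the same coefficient. So rotations of the $(x_i,x_j)$-plane preserve both $R$ and $dx$. For each real $t$, one such rotation turns $\sqrt{a^2+t^2}\,x_i$ into $ax_i+tx_j$. Therefore
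\begin{align}
 C(\theta+t^2e_i)
 =\int e^{R+(ax_i+tx_j)^2}dx
 =\int e^{2atx_ix_j+t^2x_j^2}\,e^{Q}\,dx .
 \label{eq:square}
\end{align}
Both sides are smooth in $t$, and their Taylor coefficients of $t^2$ give
\[
 \partial_iC=\int\bigl(x_j^2+2a^2x_i^2x_j^2\bigr)e^{Q}\,dx
 =\partial_jC+2(\theta_i-\theta_j)\,\partial_i\partial_jC. \qedhere
\]
\end{proof}

The rest of the derivation is algebra, and the next step is the same as in \citet{SeiKume}.

\begin{theorem}\label{theorem:generic}
Put $G_i=\partial_iC$. Wherever $\theta_1,\ldots,\theta_p$ are distinct,
\[
 \partial_iG_j=\frac{G_i-G_j}{2(\theta_i-\theta_j)}\quad(i\neq j),
 \qquad
 \partial_iG_i=G_i-\sum_{k\neq i}\frac{G_i-G_k}{2(\theta_i-\theta_k)}.
\]
\end{theorem}

\begin{proof}
The first formula is Lemma~\ref{lemma:PDE}. Applying $\partial_i$ to \eqref{eq:trace} gives $\partial_iG_i=G_i-\sum_{k\neq i}\partial_iG_k$, and the second formula follows from the first.
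\end{proof}

\subsection{Degenerate case}

Split $\{1,\ldots,p\}$ into non-empty blocks $B_1,\ldots,B_q$ of sizes $d_1,\ldots,d_q$. Put $\theta_k=\phi_i$ for $k\in B_i$, and regard $C$ as a function of $\phi=(\phi_1,\ldots,\phi_q)$. Since Lemma~\ref{lemma:PDE} holds at such points too, no further analysis is needed.

\begin{theorem}\label{theorem:degenerate}
Put $G_i=\partial_{\phi_i}C$. Wherever $\phi_1,\ldots,\phi_q$ are distinct,
\begin{align}
 \partial_{\phi_i}G_j&=\frac{d_jG_i-d_iG_j}{2(\phi_i-\phi_j)}\quad(i\neq j),
 \label{eq:deg-1}\\
 \partial_{\phi_i}G_i&=G_i-\sum_{k\neq i}\frac{d_kG_i-d_iG_k}{2(\phi_i-\phi_k)}.
 \label{eq:deg-2}
\end{align}
\end{theorem}

\begin{proof}
By the chain rule, $\partial_{\phi_i}=\sum_{k\in B_i}\partial_k$. Adding \eqref{eq:EPD} over the $d_id_j$ pairs of indices in $B_i\times B_j$ gives
\[
 d_jG_i-d_iG_j=2(\phi_i-\phi_j)\,\partial_{\phi_i}G_j,
\]
which is \eqref{eq:deg-1}. Equation \eqref{eq:trace} now reads $\sum_kG_k=C$. Applying $\partial_{\phi_i}$ to it and inserting \eqref{eq:deg-1} gives \eqref{eq:deg-2}.
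\end{proof}

The complex Bingham distribution is the case $d_1=\cdots=d_q=2$. Adding one constant to all the $\phi_i$ does not alter the distribution, so in computations one usually fixes $\phi_q=0$.

\begin{corollary}\label{corollary:reduced}
Let $\tilde G=(\tilde G_1,\ldots,\tilde G_q)=(C,G_1,\ldots,G_{q-1})|_{\phi_q=0}$. Wherever $\phi_1,\ldots,\phi_{q-1},0$ are distinct, we have for $i,j\leq q-1$
\begin{align*}
 \partial_{\phi_i}\tilde G_1&=\tilde G_{i+1},
 \qquad
 \partial_{\phi_i}\tilde G_{j+1}
 =\frac{d_j\tilde G_{i+1}-d_i\tilde G_{j+1}}{2(\phi_i-\phi_j)}\quad(i\neq j),\\
 \partial_{\phi_i}\tilde G_{i+1}
 &=\tilde G_{i+1}
 -\sum_{k\leq q-1,\ k\neq i}\frac{d_k\tilde G_{i+1}-d_i\tilde G_{k+1}}{2(\phi_i-\phi_k)}\\
 &\quad-\frac{d_q\tilde G_{i+1}-d_i\bigl(\tilde G_1-\sum_{l=1}^{q-1}\tilde G_{l+1}\bigr)}{2\phi_i}.
\end{align*}
\end{corollary}

\begin{proof}
The first equation is the definition of $\tilde G_{i+1}$. For the others, substitute $\phi_q=0$ and $G_q=C-\sum_{l<q}G_l$ in Theorem~\ref{theorem:degenerate}.
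\end{proof}

\begin{remark}
With all $d_i=1$, this is Corollary 2 of \citet{SeiKume}. For general $d_i$ it is the last part of their Theorem 3, with some misprinted signs and indices of the arXiv version corrected. The correction is necessary. For $p=q=3$, the printed formula reads
\[
 \partial_{\phi_1}\tilde G_3=\frac{\tilde G_2-\tilde G_1}{2(\phi_1-\phi_2)}.
\]
By \eqref{eq:moments}, its left side is positive, while its right side is negative when $\phi_1>\phi_2$.
\end{remark}

Lemma~\ref{lemma:PDE} also shows that likelihood maximisation stays away from the poles of these equations. For data $x(1),\ldots,x(N)$ on the sphere, put $s_i=N^{-1}\sum_nx_i(n)^2$. The log-likelihood is $\ell(\theta)=N(s^{\top}\theta-\log C(\theta))$, so that $\grad\ell=N(s-\eta)$ with $\eta=\grad\log C$. We say that vectors $u$ and $v$ have the \emph{same order} if $u_i-u_j$ and $v_i-v_j$ have the same sign (positive, negative or zero) for all $i$ and $j$.

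\begin{lemma}\label{lemma:order}
The vectors $\theta$ and $\eta(\theta)$ have the same order. In particular, any maximiser of $\ell$ has the same order as $s$.
\end{lemma}

\begin{proof}
Dividing \eqref{eq:EPD} by $C$ gives $\eta_i-\eta_j=2(\theta_i-\theta_j)\,\partial_i\partial_jC/C$, and $\partial_i\partial_jC>0$ by \eqref{eq:moments}. A maximiser satisfies $\eta=s$.
\end{proof}

The continuous-time Newton method of Sei and Kume follows a solution of
\begin{align}
 (1-\tau)\Hess\ell(\bar\theta)\,\frac{d\bar\theta}{d\tau}=-\grad\ell(\bar\theta),
 \qquad 0\leq\tau<1.
 \label{eq:Newton}
\end{align}
The entries on each side sum to zero by \eqref{eq:trace}. So \eqref{eq:Newton} also holds if one fixes $\bar\theta_p=0$ and imposes only the first $p-1$ rows. The following is their Theorem 4. We keep their observation that $\eta$ moves along a segment.

\begin{theorem}
Let $\bar\theta$ solve \eqref{eq:Newton}. If $\bar\theta(0)$ has the same order as $s$, then so does $\bar\theta(\tau)$ for every $\tau\in[0,1)$.
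\end{theorem}

\begin{proof}
Equation \eqref{eq:Newton} says that $(1-\tau)^{-1}\grad\ell(\bar\theta(\tau))$ has derivative zero. Hence
\[
 \eta(\bar\theta(\tau))=(1-\tau)\,\eta(\bar\theta(0))+\tau s .
\]
By Lemma~\ref{lemma:order}, $\eta(\bar\theta(0))$ has the same order as $s$, and therefore so does this convex combination. Lemma~\ref{lemma:order} transfers the order back to $\bar\theta(\tau)$.
\end{proof}

\section{Discussion}

The Pfaffian equation comes from the single change of variables \eqref{eq:square}. In $(ax_i+tx_j)^2$, the square $t^2x_j^2$ produces $\partial_jC$ and the cross term produces $2(\theta_i-\theta_j)\partial_i\partial_jC$. Pythagoras' theorem says that together they equal $\partial_iC$. The mechanism resembles the familiar derivation of the heat equation from the addition of Gaussian variances.

In comparison with the contour proofs, the inversion formula, the analytic continuation and the special status of $p=2$ all disappear. The formula of \citet{LewisSendov} shares with our proof a second-order expansion in an off-diagonal direction. Our perturbation is a perfect square, however, so no perturbation theory for eigenvalues is required.

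The closest comparison is with \citet{Ball}, whose calculation also takes only a few lines. The saving there is in the ingredients more than in the length. His route needs an integration by parts formula on the sphere, a test function, and the derivative of that function along a vector field. Ours needs none of the three. Apart from Taylor expansion under the integral sign, it uses only that an orthogonal substitution preserves $dx$, a fact already needed to write the Bingham density in its principal axes.

\end{document}
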